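# Approximate optimization of convex functions with $\ell_p$-bounded noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing a convex function $f$ on $\mathbb R^d$ from a zeroth order oracle whose error is adversarial, subject only to a known bound $\epsilon$ on its $\ell_p$-norm with respect to Lebesgue measure, where $1\le p\le\infty$. We assume neither smoothness nor strong convexity, only inner and outer radii for one sublevel set.

Let $\Delta$ solve $\Delta\cdot\mathrm{vol}\{f\le\min f+\Delta\}^{1/p}=\epsilon$. Around every $f$, an error of $\Omega(\Delta)$ in function value is unavoidable, even with unlimited queries. We give an algorithm with error $O(\min\{p,d\}\Delta)$ with probability $0.99$. Its running time is polynomial in $d$ and in the logarithms of $\epsilon$ and the radii. For $\ell_1$ and $\ell_2$ noise it is therefore optimal up to an absolute constant. When $p$ is at least logarithmic in the input size, we improve the factor to $O(1+\min\{p,d\}/\log d)$, and show that polynomially many queries cannot do better in the worst case.

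## 1 Introduction

A convex function $f:\mathbb R^d\to\mathbb R$ can be minimized in polynomial time from its exact values. Suppose that we see only $\hat f=f+\eta$, where an adversary has chosen the function $\eta$. How much accuracy is lost, and how much more is lost by insisting on efficiency?

Two extreme cases have been studied. In the first, the noise is small everywhere.

**Theorem 1.1** ([3]). *If $|\eta|\le\epsilon$ on a convex body, then $f$ can be minimized over the body to expected error $O(d\epsilon)$ in polynomial time.*

In the second, introduced by De, Khanna, Li and Nikpey, the noise is arbitrary on a small set.

**Theorem 1.2** ([6]). *Let $f$ be $\alpha$-strongly convex and $\beta$-smooth, with $d\ge100\log(\beta/\alpha+1)$. Suppose $\eta$ vanishes outside a set with the volume of a radius-$K$ ball. Then a point within $O(K\sqrt{\beta/\alpha})$ of the minimizer can be found in time polynomial in $d$, $\beta/\alpha$ and the logarithm of the initial distance.*

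De et al. view these as the $\ell_\infty$ and $\ell_0$ cases of one model, and ask what is possible under $\ell_p$-bounded noise. We address this question for all $p\ge1$, without their assumptions on the curvature of $f$.

**Our model.** The noise is a fixed measurable function with $\|\eta\|_p=(\int_{\mathbb R^d}|\eta|^p)^{1/p}\le\epsilon$. It may be unbounded and nonzero everywhere. Write
$$f^*=\min f,\qquad \Omega_t=\{f\le f^*+t\},\qquad V(t)=\mathrm{vol}(\Omega_t).$$
The algorithm receives $p$, $\epsilon>0$, and a number $R\ge1$ such that $\Omega_1$ lies in the ball $\mathcal B(0,R)$ and contains some ball of radius $1/R$. The input size is $N=3+d+\log R+|\log\epsilon|$. We count queries, real arithmetic operations and draws from standard distributions.

Our benchmark $\Delta_p(f,\epsilon)$ is the unique $t>0$ with
$$t\,V(t)^{1/p}=\epsilon .$$
Roughly, this is the height up to which the adversary can afford to fill in the graph of $f$.

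**Our results.** We first give two lower bounds.

**Theorem 1.3** (Lower bounds). *Let $1\le p\le\infty$.*

1. *For every $f$ as above and every $\epsilon$, there are convex $f_0,f_1$ with $\|f-f_i\|_p\le\epsilon$ and $\Delta_p(f_i,\epsilon)\le\Delta_p(f,\epsilon)$, such that every point has error at least $\Delta_p(f,\epsilon)/6$ for one of them.*
2. *For every randomized algorithm making $T\ge2$ queries, there is an instance with $N=O(d\log(d+1))$ on which its error is $\Omega(\min\{p,d\}/\log T)\cdot\Delta_p(f,\epsilon)$ with probability at least $1/2$.*

Our main result is the following algorithm. All hidden constants are absolute.

**Theorem 1.4** (Algorithm). *Let $1\le p\le\infty$, $1\le\omega\le\min\{p,\log N\}$ and $\lambda=1+\min\{p,d\}/\omega$. There is an algorithm that, with probability at least $0.99$, finds $x$ with*
$$f(x)-f^*\le O\big(\Delta_p(f,\lambda\epsilon)\big)\le O\big(\lambda\,\Delta_p(f,\epsilon)\big).$$
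*It runs in time $N^{O(\omega)}$, and in time $N^{O(1)}$ if $p\ge\log N$.*

Take $\omega=1$ or $\omega=\log N$. For inputs of size polynomial in $d$, the best ratio of error to $\Delta_p$ achievable in polynomial time is then as follows.

| Noise | Ratio |
|---|---|
| $p=O(1)$ | $\Theta(1)$ |
| $1\le p<\log N$ | between $\Omega(1)$ and $O(p)$ |
| $p\ge\log N$ | $\Theta(1+\min\{p,d\}/\log d)$ |

In particular, the factor $d$ of Theorem 1.1 disappears entirely for $\ell_1$ and $\ell_2$ noise. In the setting of [6] we obtain a tight distance bound.

**Corollary 1.5.** *Let $f$ be $\alpha$-strongly convex and $\beta$-smooth, let $d\ge2$, and let $1\le p\le d/\log d$. Define $K$ by $\beta K^2\,\mathrm{vol}(\mathcal B(0,K))^{1/p}=\epsilon$. With probability $0.99$, a point within $O(K\sqrt{\beta/\alpha})$ of the minimizer can be found in time $N^{O(1)}$. If $\beta/\alpha\ge64$ and $d\ge1+\log_2(\beta/\alpha)$, this is optimal up to a constant even with unlimited queries.*

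**Our techniques.** Thresholding splits $\eta$ into a bounded part and a set of outliers. If an algorithm needs the outliers to be $Q$ times smaller in volume than the sublevel set it seeks, it loses a factor $Q^{1/p}$. Annealing with a random walk gives a polynomial $Q$, which suffices for $p\ge\log N$. For $p=2$ we need a *constant* $Q$. The obstacle is that a random walk takes short steps, so a thin wall of outliers can keep it out of the target.

We go around such walls recursively. A *detour* has three steps:

1. Confine the problem by a slightly narrower Gaussian.
2. Move to a sublevel set that is larger by a constant factor, where the outliers matter less.
3. Release the confinement.

Each recursive call either narrows the Gaussian or halves the proportion of outliers it must tolerate. After $O(\log N)$ narrowings the problem is simple, and after $O(\log N)$ halvings annealing works. The recursion thus has polynomial size, provided its branching is constant.

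Constant branching rules out making each call very reliable, so we must keep errors from accumulating. To do so we pair each sampler with its exact time reversal, which compresses a point to a positive number. Reversibility bounds the sampler's density whatever the oracle does. We then use an invariant that is *linear* in the mass of the outliers, so that averaging over the Gaussian's center loses nothing.

**Prior work on noisy convex optimization.** Algorithms for pointwise-bounded noise go back to [2]. Those in [3, 18] also allow a pointwise bound that grows away from the minimizer. Lower bounds appear in [21, 20]. In particular, Risteski and Li [20] show that the factor $d$ in Theorem 1.1 is necessary up to logarithms, and our query lower bound follows their idea of hiding a linear function on a random slab. We know of no earlier guarantee under an $\ell_p$ bound alone for $1\le p<\infty$. Appendix A credits the other ideas we use.

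**Organization.** Section 2 reduces minimization to sampling. Section 3 proves the lower bounds. Sections 4 and 5 give samplers with polynomial and constant $Q$, respectively. Section 6 lists open problems.

## 2 Preliminaries

Proofs for this section are in Appendix B. The letters $c,C$ denote positive absolute constants that may change from line to line. The symbol $\bot$ means failure. In analyzing algorithms we normalize $f^*=0$.

**Fact 2.1.** *$V$ is continuous, increasing, unbounded and log-concave, and $V(ht)\le h^dV(t)$ for $h\ge1$.*

This follows from convexity and the Brunn–Minkowski inequality.

**Definition 2.2.** Given $\sigma,W>0$ and $\omega\ge1$, call $t>0$ *regular* if $W\le V(t)\le2W$ and
$$V(t+h\sigma)\le e^{\omega h/2}V(t)\quad\text{for all }h\ge0. \tag{1}$$
A *$Q$-sampler* takes $(\sigma,W,\omega)$ and returns a point $X$ or $\bot$, with two guarantees.

1. For every oracle, $X$ has Lebesgue density at most $1/W$.
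2. If $t$ is regular and $\mathrm{vol}\{|\eta|>\sigma\}\le W/Q$, then $\Pr[X\in\Omega_t,\ |\eta(X)|\le\sigma]\ge1/Q$.

By log-concavity, (1) persists when $t$ increases. We write $M=(3+d+\log R+|\log W|)e^\omega$.

**Lemma 2.3.** *Let $Q\le N^{O(1)}$ and $\lambda=1+\min\{p,d\}/\omega$. With $N^{O(1)}$ calls to a $Q$-sampler, all with $|\log W|=O(N^3)$, one can achieve error $O(Q^{1/p}\Delta_p(f,\lambda\epsilon))$ with probability $0.99$.*

**Lifting.** We work with points $\xi=(u,s,\zeta)\in\mathbb R^d\times[1,2]\times(0,\infty)$, where $\xi$ represents $x=u/s$. Put
$$F(\xi)=\frac{f(u/s)}{\sigma}-\frac{\zeta}{\omega s},\qquad \mathcal K_\tau=\{F\le\tau\},\qquad \mathcal C=\{\xi:|\eta(u/s)|>\sigma\}.$$
Define $\hat F$ in the same way from $\hat f$, so that $|\hat F-F|\le1$ outside $\mathcal C$. In the rest of this section and in Sections 4 and 5, a *sublevel set* means one of the sets $\mathcal K_\tau$.

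Fix $\Lambda\ge2d$. Let $\mu_{y,\rho}$ be the log-concave product measure under which $u\sim\mathcal N(y,\rho^2I)$, $s$ has density proportional to $e^{-\Lambda s}$, and $\zeta$ is standard exponential. Put $H=e^{2\omega}$.

**Fact 2.4.** *Let $\mu=\mu_{y,\rho}$.*

1. *Sublevel sets are convex, their masses take every value in $(0,1)$, and $\mu(\mathcal K_{\tau+1})\le H\mu(\mathcal K_\tau)$.*
2. *Let $y=0$ and $\phi=(2\pi\rho^2)^{-d/2}$. The density of $u/s$ is at most $2\phi$, and it is at least $\phi/2$ on $\mathcal B(0,\rho/2)$. If $t$ satisfies (1), then $\mu(\mathcal K_{t/\sigma})\le4\phi V(t)$.*

**Definition 2.5.** A *coder* for $\mu$ is a function $E(\xi,m)\ge0$, where $m>0$, together with two randomized algorithms.

- The *encoder*, given $\xi$, returns a *code* $m$ with law $E(\xi,m)\,dm$.
- The *decoder*, given $m$, returns $\xi$ with law $E(\xi,m)\,d\mu(\xi)$.

Both return $\bot$ with the remaining probability. These laws must hold for every oracle and almost every input. The *cost* is the larger of the two running times.

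A mixture of coders is a coder. If $\mu(S)$ is known and $\mu(\cdot\mid S)$ can be sampled, the *elementary coder* of $S$ is $\mathbf 1[\xi\in S,\ m<\mu(S)]/\mu(S)$.

We want the points of a sublevel set of mass $a$ to receive codes of order $a$. Define
$$g_a(m)=\min\{(m/a)^{1/8},(a/m)^{9/8}\},\qquad q(m,m')=\frac{9}{80}\cdot\frac{g_m(m')}{m}.$$
Then $q$ is a symmetric probability kernel. To *blur* $m$ is to replace it by a sample from $q(m,\cdot)$. By symmetry, blurring the output of a coder gives a coder. Since $g_a(m)=\sqrt{a/m}\,e^{-\frac58|\log(m/a)|}$, for all $b>0$ we have
$$g_a(m)\ge g_a(b)g_b(m),\qquad q(m,m')\ge c\,g_b(m)g_b(m')/b. \tag{2}$$

**Definition 2.6.** The *score* of $\xi$ is $\psi_a(\xi)=\int g_a(m)E(\xi,m)\,dm\in[0,1]$. A coder is *$(r,A)$-good* for a sublevel set $\mathcal K$ of mass $a$ if
$$\frac1a\int_{\mathcal K\setminus\mathcal C}\frac{z}{z+\psi_a}\,d\mu\le r+Az\quad\text{for all }z>0 .$$

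This holds if $\psi_a\ge1/A$ on all but an $r$ fraction of $\mathcal K$. Conversely, it implies
$$\mu\{\xi\in\mathcal K\setminus\mathcal C:\psi_a(\xi)\le z\}\le2(r+Az)\,a. \tag{3}$$

**Lemma 2.7.** *Given a coder for $\mu_{0,\rho}$, blur the number $\phi W$, decode the result, and return $X=u/s$. Then $X$ has density at most $1/W$.*

*Suppose also that $t$ is regular, $\Omega_t\subseteq\mathcal B(0,\rho/2)$, $\mathrm{vol}\{|\eta|>\sigma\}\le W/1000$, and the coder is $(0.01,A)$-good for $\mathcal K_{t/\sigma}$. Then $\Pr[X\in\Omega_t,\ |\eta(X)|\le\sigma]\ge c/A$.*

## 3 An $\Omega(\min\{p,d\}/\log T)$ lower bound

*Proof of Theorem 1.3(1).* Let $f^*=0$ be attained at $x^*$, and write $\Delta=\Delta_p(f,\epsilon)$. Choose an affine function $\ell$ with $\ell(\Omega_\Delta)=[0,\Delta]$. Set
$$f_0=\max\{f,\ell\},\qquad f_1=\max\{f,\Delta-\ell\}.$$

On a ray from $x^*$, the convex function $f-\ell$ starts nonpositive and is nonnegative at the boundary of $\Omega_\Delta$. It therefore stays nonnegative beyond the boundary. The same holds for $f-(\Delta-\ell)$. So $f_i=f$ outside $\Omega_\Delta$, while $0\le f\le f_i\le\Delta$ inside. This gives both $\|f-f_i\|_p\le\epsilon$ and $\Delta_p(f_i,\epsilon)\le\Delta$.

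Let $h=\ell(x^*)/\Delta$. Moving a fraction $h/(1+h)$ of the way from $x^*$ to a zero of $\ell$ in $\Omega_\Delta$ shows that $\min f_0\le\Delta h/(1+h)$. Likewise $\min f_1\le\Delta(1-h)/(2-h)$. These two bounds sum to at most $2\Delta/3$, whereas $f_0+f_1\ge\Delta$ everywhere. ∎

*Proof of Theorem 1.3(2).* Let $k=\lfloor\min\{p,d\}\rfloor$ and $a^2=2\log(8T+8)/k$. If $a>1/4$, then $\min\{p,d\}=O(\log T)$, and part 1 with $f=\|x\|$ and $\epsilon=1$ suffices. So assume $a\le1/4$.

Write $x=(x',x'')\in\mathbb R^k\times\mathbb R^{d-k}$. For a unit vector $\theta\in\mathbb R^k$ define
$$h_\theta(x')=\max\{w\cdot x':\|w\|\le1,\ w\cdot\theta\le a\},\qquad b(x'')=d(\|x''\|_\infty-1)-1,$$
$$f_\theta=\max\{h_\theta-1,\ -a\,\theta\cdot x',\ -\tfrac14,\ b\},\qquad f_\circ=\max\{\|x'\|-1,\ 0,\ b\}.$$
The convex function $f_\theta$ attains its minimum $-1/4$ throughout $\mathcal B(\theta/2a,1/4)\times[-1,1]^{d-k}$. Call the volume of this set $v$. Since $f_\theta$ is $d$-Lipschitz and $h_\theta\ge a\|x'\|$, we can take $R=O(d)$.

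Let the oracle equal $f_\circ$ on the region $U=\{|\theta\cdot x'|\le a\|x'\|\}$, and $f_\theta$ elsewhere. On $U$ we have $h_\theta=\|x'\|$ and $|a\,\theta\cdot x'|\le a^2\|x'\|$. So the noise vanishes unless $\|x'\|\le2$ and $\|x''\|_\infty\le1+2/d$, and its magnitude is at most $2a^2$. We may thus take $\epsilon=2a^2(8^ke^2v)^{1/p}$, which gives
$$\Delta_p(f_\theta,\epsilon)\le\epsilon v^{-1/p}=O(a^2).$$

Run the algorithm on $f_\circ$, and then choose $\theta$ uniformly. Each query, and the output, lies outside $U$ with probability at most $2e^{-ka^2/2}$. So with probability at least $3/4$ they all lie in $U$. In that event the run is also a run on the noisy oracle, and its output has $f_\theta\ge-2a^2\ge-1/8$. The error is then at least $1/8=\Omega(a^{-2})\,\Delta_p(f_\theta,\epsilon)$. Averaging gives a fixed $\theta$ with this property. ∎

## 4 An $M^{O(1)}$-sampler

**Theorem 4.1.** *There is an $M^{O(1)}$-sampler that runs in time $M^{O(1)}$.*

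The sampler is a reversible form of annealing. A *ladder* consists of thresholds $\infty=\tau_0\ge\tau_1\ge\cdots$ and invertible matrices $U_0,U_1,\dots$. Put $S_i=\{\hat F\le\tau_i\}$.

*Walk $i$* stays put with probability $1/2$. Otherwise it proposes $\xi+\varrho U_iw$, with $w$ uniform in the unit ball, and applies the Metropolis filter for $\mu$. If the proposal passes, the walk queries it and moves there provided $\hat F\le\tau_i+2$.

> **Algorithm 1:** UP$_i(\xi,m)$, for $\xi\in S_i\cap S_{i+1}$
>
> 1. Place $\xi$ at a uniform position in a list of length $T$. Fill the two sides with independent runs of walk $i$ from $\xi$.
> 2. Let $Z$ and $Z'$ count the entries in $S_{i+1}$ and in $S_i$.
> 3. Return a uniform entry among those in $S_i$, together with $mZ/Z'$.

DOWN$_i$ starts from $\xi\in S_i$ and performs steps 1 and 2. It returns a uniform entry in $S_{i+1}$ together with $mZ'/Z$, or $\bot$ if $Z=0$. Appendix C constructs the ladder and proves the following.

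**Lemma 4.2.** *For every integer $L\ge1$ and $\delta\in(0,1)$ there is $P=(dHL/\delta)^{O(1)}$ with the following property. Each $\mu=\mu_{y,\rho}$ has a coder of cost $P$ that is $(\delta,P)$-good for every sublevel set of mass at least $\max\{2^{-L},P\mu(\mathcal C)\}$.*

*Proof of Theorem 4.1.* Let $t$ be regular. If $t\le1$, then $\Omega_t\subseteq\mathcal B(0,R)$. Otherwise $\Omega_t$ contains the convex hull of any of its points and a radius-$1/R$ ball in $\mathcal B(0,R)$, and this hull has volume at most $2W$. In both cases $\Omega_t\subseteq\mathcal B(0,\rho/2)$ for $\rho=e^{CM^2}$.

Take $\Lambda=2d$, $\delta=0.01$, and $L=O(M^3)$ with $2^{-L}\le\phi W/2$. By Fact 2.4, $\mu(\mathcal K_{t/\sigma})\ge\phi W/2$ and $\mu(\mathcal C)\le2\phi W/Q$. For $Q=CP$, Lemmas 4.2 and 2.7 give the result. ∎

## 5 An $e^{O(\omega)}$-sampler

**Theorem 5.1.** *There is an $e^{O(\omega)}$-sampler that runs in time $M^{O(\omega)}$.*

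Assume throughout that $t$ is regular and $\mathrm{vol}\{|\eta|>\sigma\}\le W/1000$. The lemmas below are proved in Appendix D. We first use the previous sampler to choose coordinates, rescaling $W$ by the Jacobian.

**Lemma 5.2.** *For a known $\rho_0=M^{O(1)}$, one can find affine coordinates in time $M^{O(1)}$ such that, with probability at least $1/2$, some $t^\sharp\ge t$ satisfies*
$$\mathcal B(0,1)\subseteq\Omega_{t^\sharp}\subseteq\mathcal B(0,\rho_0/2),\qquad V(t^\sharp)\le\rho_0W .$$

Our second tool improves the parameter $A$ of a coder without changing $r$. We describe its encoder here and its decoder in the proof.

> **Algorithm 2:** BOOST$(E)$, with an integer parameter $B\ge2$
>
> 1. Encode $\xi$ with $E$ and blur, $B$ times independently. Let $m_1$ be the smallest code, returning $\bot$ if there is none. Call the coder that outputs $Bm_1$ $E_2$.
> 2. Find the window $(B^\ell,B^{\ell+1}]$, $\ell\in\mathbb Z$, that contains $Bm_1$. Decode $B^2-1$ independent uniform codes from this window with $E_2$.
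> 3. Insert $\xi$ among the results at a uniform position. Sort by $\hat F$, with ties broken by position and $\bot$ last. Let $i$ be the rank of $\xi$.
> 4. With probability $1/3$ return a uniform point of $(iB^{\ell-1},(i+1)B^{\ell-1}]$. Otherwise return $\bot$.

**Lemma 5.3.** *BOOST$(E)$ is a coder that makes $O(B^3)$ calls to $E$. If $E$ is $(r,A')$-good for $\mathcal K$ and $\mu(\mathcal C)\le\mu(\mathcal K)$, then BOOST$(E)$ is $\big(r,\,c_1H^3B^{1/4}(1+A'/B)\big)$-good for $\mathcal K$. Here $c_1\ge1$ is absolute.*

**The scales.** Suppose Lemma 5.2 succeeds, and write $\mathcal K^\sharp=\mathcal K_{t^\sharp/\sigma}$ and $\phi=(2\pi\rho_0^2)^{-d/2}$. Since $W\ge\mathrm{vol}(\mathcal B(0,1))/\rho_0$, the choice $L=\lceil Cd\log(d\rho_0)\rceil$ gives $2^{-L}\le\phi W/2000$. Set
$$\Lambda=1000L,\qquad\delta=1/\Lambda,\qquad\rho_k^2=(40/41)^k\rho_0^2.$$
Let $n$ be the first index with $\rho_n\le\Lambda^{-2}$. Let $J=\lceil\log_2P\rceil$, where $P$ comes from Lemma 4.2 with parameters $L$ and $\delta^2$. Then $n,J=O(\log M)$ and $(n+1)\delta^2\le\delta$.

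Abbreviate $\mu^k_y=\mu_{y,\rho_k}$. These measures satisfy
$$\mu^k_y=\mathbb E\,\mu^{k+1}_Y,\qquad Y\sim\mathcal N\big(y,\tfrac1{40}\rho_{k+1}^2I\big). \tag{4}$$
This defines a joint law of $(Y,\xi)$, under which $Y$ given $\xi$ is an explicit Gaussian. The next lemma says that revealing $Y$ very rarely makes a small set large.

**Lemma 5.4.** *Let $\mathcal K'$ be a sublevel set, and let $S\subseteq\mathcal K'$ satisfy $0<\mu^k_y(S\mid\mathcal K')\le\kappa\le10^{-9}$. Then*
$$\Pr\big[\mu_Y^{k+1}(S\mid\mathcal K')>0.01\ \big|\ \xi\in\mathcal K'\big]\le(2\kappa)^{10}.$$

**The recursion.** We build coders $E^{k,j}_y$ for $\mu^k_y$, where $0\le k\le n$ and $0\le j\le J$. For the analysis, define
$$v(\mu)=\mu(\mathcal C)+\frac{\mu(\mathcal K^\sharp)}{10^4\rho_0}+2^{-L},\qquad r^{k,j}_y(\mathcal K)=\frac{2^jv(\mu^k_y)}{\mu^k_y(\mathcal K)}+(n-k+1)\delta^2 .$$
We maintain the following invariant, for a number $A\ge1$ fixed below.

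> $\mathbf I(k,j)$: for every $y$ and every sublevel set $\mathcal K$, the coder $E^{k,j}_y$ is $(r^{k,j}_y(\mathcal K),A)$-good for $\mathcal K$.

Every coder is $(1,A)$-good, so only sets with $\mu^k_y(\mathcal K)\ge2^jv(\mu^k_y)$ matter. At the finest scale, the coordinate $s$ supplies a coder that needs no queries.

**Lemma 5.5.** *Each $\mu^n_y$ has a coder of cost $M^{O(1)}$ that is $(\delta^2,M^{O(1)})$-good for every sublevel set of mass at least $v(\mu^n_y)$.*

The inductive step is the detour.

> **Algorithm 3:** DETOUR$^{k,j}_y(\xi)$, for $k<n$ and $j<J$
>
> 1. With probability $1/2$, return a uniform code in $(0,1)$.
> 2. Otherwise draw $Y$ given $\xi$, according to (4).
> 3. Encode $\xi$ with $E^{k+1,j}_Y$ and blur the code.
> 4. Decode the result with $E^{k+1,j+1}_Y$, obtaining $\xi'$.
> 5. Return the encoding of $\xi'$ by $E^{k,j+1}_y$.
>
> If any call fails, return $\bot$.

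**Lemma 5.6.** *DETOUR$^{k,j}_y$ is a coder for $\mu^k_y$. If $\mathbf I(k+1,j)$, $\mathbf I(k+1,j+1)$ and $\mathbf I(k,j+1)$ hold, then it is $(r^{k,j}_y(\mathcal K),c_2A^3)$-good for every sublevel set $\mathcal K$. Here $c_2$ is absolute.*

*Proof of Theorem 5.1.* Take $B=\lceil CH\rceil^{36}$ and $A=2c_1H^3B^{1/4}$. For large $C$ we have $\max\{c_2A^3,2A\}\le B$. By Lemma 5.3, one boost turns any parameter $A'\le B$ into $A$, and at least halves any larger parameter.

For $k=n$, let $E^{k,j}_y$ be the coder of Lemma 5.5, boosted $O(\log M)$ times. For $k<n$ and $j=J$, do the same with the coder of Lemma 4.2. That lemma applies because $2^Jv(\mu)\ge\max\{2^{-L},P\mu(\mathcal C)\}$. In all other cases set
$$E^{k,j}_y=\mathrm{BOOST}(\mathrm{DETOUR}^{k,j}_y).$$
The invariant follows by downward induction on $k+j$.

The recursion, including the boosts in the base cases, has depth $O(\log M)$ and branching $O(B^3)=e^{O(\omega)}$. So $E^{0,0}_0$ costs $M^{O(\omega)}$.

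Finally let $\mathcal K=\mathcal K_{t/\sigma}$, whose mass under $\mu^0_0$ is $a\ge\phi W/2$. By Fact 2.4, the three terms of $v(\mu^0_0)$ are at most $0.004a$, $0.001a$ and $0.001a$. Hence $r^{0,0}_0(\mathcal K)\le0.01$. Lemma 2.7 gives success probability $c/A=e^{-O(\omega)}$. Its density bound holds in any coordinates, whether or not Lemma 5.2 succeeded. ∎

*Proof of Theorem 1.4.* Apply Lemma 2.3 to the sampler of Theorem 5.1. Since $\omega\le p$, we have $Q^{1/p}=O(1)$. If $p\ge\log N$, use Theorem 4.1 instead, where $Q=N^{O(1)}$ again gives $Q^{1/p}=O(1)$. In both cases $M=N^{O(1)}$. Finally, $\Delta_p(f,\lambda\epsilon)\le\lambda\Delta_p(f,\epsilon)$ because $V$ is increasing. ∎

*Proof of Corollary 1.5.* Take $\omega=1$ and $K'=(2\lambda)^{p/(2p+d)}K=O(K)$. By smoothness, $\Omega_{\beta K'^2/2}$ contains a ball of radius $K'$. Hence $\Delta_p(f,\lambda\epsilon)\le\beta K'^2/2$. Strong convexity converts error $O(\beta K^2)$ into the claimed distance.

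For the lower bound, Theorem 3.1 of [6] gives two $\alpha$-strongly convex, $\beta$-smooth functions whose minimizers are $\Omega(K\sqrt{\beta/\alpha})$ apart. They agree outside an ellipsoid with the volume of $\mathcal B(0,K)$. Every point of this ellipsoid is within $K$ of its boundary, so by smoothness the functions differ by at most $\beta K^2$. Their difference thus has $\ell_p$-norm at most $\epsilon$. ∎

## 6 Future directions

When $p$ grows but stays below $\log N$, our polynomial-time bounds differ by a factor $O(p)$. In this range Theorem 1.4 gives a constant ratio in time $N^{O(p)}$, and we do not know whether polynomial time suffices. The degree of our polynomial is very large, so a practical method for $p=2$ would be valuable. It is also open whether the same error can be achieved efficiently with exponentially small failure probability.

## A Other related work

The adversary in [4] corrupts a fraction of the *queries*. Ours has a budget in space and may corrupt every query. Admissible noise for highly smooth objectives is studied in [16]. Seeking dimension-free error in polynomial time parallels robust estimation [7, 12], and using a benchmark for each function parallels the local minimax approach of [22].

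Section 4 adapts annealing [9, 3]. The coordinate $\zeta$ is a variant of exponential lifting [11]. The decomposition (4) is a step of stochastic localization [8, 5], and resampling given $Y$ is the idea of the proximal sampler [14]. Lemma 5.4 is an estimate of hypercontractive type. Pairing a sampler with its reversal appears in [19, 1, 15]. What we believe to be new is the two-index recursion of Section 5 and its analysis.

## B Additional preliminaries and missing proofs from Section 2

**Fact B.1** ([17]). *Let $\pi$ be log-concave on $\mathbb R^D$, with covariance eigenvalues in $[1/\Gamma,\Gamma]$. For $\vartheta\in(0,1)$ there are a radius $\varrho$ and a time $T_0=\mathrm{poly}(D,\Gamma,1/\vartheta)$, depending only on $D,\Gamma,\vartheta$, with the following property. From any density at most $2\pi$, the lazy Metropolis ball walk of radius $\varrho$ is within total variation $\vartheta$ of $\pi$ after $T_0$ steps.*

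Let $\mathsf P$ be the operator of this walk and $\mathcal E(h)=\langle h,(I-\mathsf P)h\rangle_\pi$ its Dirichlet form. For $|h|\le1$,
$$\mathrm{Var}_\pi(h)\le T_0\,\mathcal E(h)+8\vartheta. \tag{5}$$
To see this, let $h_0=h-\mathbb E_\pi h$. Starting the walk from $(1+h_0/2)\pi$ gives $\langle h_0,\mathsf P^{T_0}h_0\rangle\le8\vartheta$. Also $I-\mathsf P^{T_0}\preceq T_0(I-\mathsf P)$.

**Fact B.2** ([17, 10]). *One-dimensional marginals of an isotropic log-concave density are bounded by $1$. An isotropic convex body in $\mathbb R^d$ lies in $\mathcal B(0,d+1)$.*

**Fact B.3** (see [13]). *Marginals of log-concave functions are log-concave. Suppose the density of $X$ is a log-concave function times the density of $\mathcal N(y,\rho^2I)$. Then $\mathbb E e^{w\cdot(X-\mathbb EX)}\le e^{\rho^2\|w\|^2/2}$. If moreover $G$ is $1$-Lipschitz and $\Pr[G(X)\ge G_0]\ge1/2$, then $\Pr[G(X)\le G_0-h]\le e^{-h^2/2\rho^2}$ for $h>0$.*

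**Lemma B.4.** *Let $\pi$ be isotropic and log-concave on $\mathbb R^D$. Let $X_0,\dots,X_D$ be independent, each with density at most $\kappa\pi$ and otherwise equal to $\bot$. Except with probability $\vartheta$, either some $X_i=\bot$, or the matrix with columns $X_i-X_0$ and its inverse both have norm $\mathrm{poly}(D,\kappa,1/\vartheta)$.*

*Proof.* The second moments of the $X_i$ are at most $\kappa D$, so Markov's inequality bounds the norm. The $i$th row of the inverse has norm $1/h_i$, where $h_i$ is the distance from $X_i$ to the affine hull of the other points. Fact B.2 gives $\Pr[h_i\le h]\le2\kappa h$. Take a union bound. ∎

*Proof of Lemma 2.3.* We may take $Q$ to be an integer. Put
$$\epsilon'=2(2Q)^{1/p}\lambda\epsilon,\qquad\Delta'=\Delta_p(f,\epsilon'),\qquad t=2\Delta'.$$
We have $|\log V(1)|=O(N^2)$, and $\Delta'$ lies between $1$ and $\epsilon'V(1)^{-1/p}$. So Fact 2.1 gives $|\log V(t)|=O(N^3)$.

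For each power of two $W$ in this range, let $\sigma_W=\epsilon(Q/W)^{1/p}$. Markov's inequality gives $\mathrm{vol}\{|\eta|>h\sigma_W\}\le W/(hQ)$ for $h\ge1$. The algorithm is as follows, with $n'=\lceil CN\rceil$.

1. For each $W$, run the sampler $2Qn'$ times and keep the $n'$ outputs with the smallest $\hat f$. Let $\tau_W$ be the largest kept value, or $\infty$ if there are too few outputs.
2. Choose the $W$ that minimizes $\tau_W+1000\sigma_W$, and return one of its kept points uniformly at random.

Consider the $W$ with $W\le V(t)<2W$, and let $b=\log(V(t)/V(\Delta'))\in[0,d]$. Then $\sigma_W\le\Delta'e^{-b/p}/(2\lambda)$. Beyond $t$, the slope of $\log V$ is at most $b/\Delta'$, and
$$\sigma_W\cdot\frac b{\Delta'}\le\frac{be^{-b/p}}{2\lambda}\le\frac{\min\{p,d\}}{2\lambda}\le\frac\omega2 .$$
So $t$ is regular. By a Chernoff bound, with probability $0.999$ this $W$ satisfies $\tau_W+1000\sigma_W\le t+1001\sigma_W=O(\Delta')$.

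For every $W$, the density bound shows that a run returns a point with $|\eta|>1000\sigma_W$ with probability at most $1/(1000Q)$. With probability $0.999$, no $W$ has more than $n'/250$ such outputs. Hence with probability at least $0.99$ the returned point has $f=O(\Delta')$. Finally, $\Delta'\le2(2Q)^{1/p}\Delta_p(f,\lambda\epsilon)$. ∎

*Proof of Fact 2.4.* The set $\mathcal K_\tau$ is defined by
$$s\,(f(u/s)/\sigma-\tau)\le\zeta/\omega. \tag{6}$$
The left side is the perspective of a convex function, so $\mathcal K_\tau$ is convex. Its mass is $\mathbb E\exp(-\omega s(f(u/s)/\sigma-\tau)_+)$, which gives the rest of part 1.

The density of $u/s$ at $x$ is $\phi\,\mathbb E[s^de^{-s^2\|x\|^2/2\rho^2}]$. Since $1\le s\le2$ and $\mathbb Es^d\le\Lambda/(\Lambda-d)\le2$, both density bounds follow. Finally, by (1),
$$\mu(\mathcal K_{t/\sigma})\le2\phi\int e^{-\omega(f-t)_+/\sigma}dx=2\phi\int_0^\infty\omega e^{-\omega h}V(t+h\sigma)\,dh\le4\phi V(t).\qquad∎$$

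*Proof of Lemma 2.7.* The decoded point has density $\frac9{80}\psi_{\phi W}/(\phi W)$ with respect to $\mu$. By Fact 2.4, $X$ then has density at most $1/W$.

Let $a=\mu(\mathcal K_{t/\sigma})\in[\phi W/2,8\phi W]$. At least $1/8$ of this mass has $u/s\in\Omega_t$, and at most $0.004$ of it lies in $\mathcal C$. By (3), at most a further $0.04$ has $\psi_a\le1/(100A)$. On the remainder, (2) gives $\psi_{\phi W}\ge c/A$. ∎

## C Missing proofs from Section 4

*Proof of Lemma 4.2.* We choose the parameters $n_0,\Gamma,\vartheta,T,P$ in this order. All of $n_0,\Gamma,1/\vartheta,T,P$ will be $(dHL/\delta)^{O(1)}$.

**The coder.** Fix a ladder and an index $\ell$. The encoder fails unless $\xi\in S_\ell$. It draws $m$ uniformly from $(0,1)$, applies UP$_{\ell-1},\dots,$ UP$_0$, and returns the final number. The decoder draws $\xi\sim\mu$, applies DOWN$_0,\dots,$ DOWN$_{\ell-1}$, and returns the final point if the final number is below $1$.

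Walk $i$ is reversible for $\mu$ restricted to $S_i^+=\{\hat F\le\tau_i+2\}$. Let $\Pi$ be the measure on lists of length $T$ obtained by starting it from this unnormalized restriction. Started from $d\mu\,dm$, UP$_i$ induces the measure $d\Pi\,dm/(TZ')$ on a list, its two marked positions, and $m$. Started from $d\mu\,dm'$, DOWN$_i$ induces $d\Pi\,dm'/(TZ)$. These agree under $m'=mZ/Z'$. So the two steps reverse each other, and we have a coder.

We mix over a uniform $\ell\in\{0,\dots,L\}$ and a random ladder, built independently of the input. Given the ladder up to $\tau_i$, make $n_0$ independent descents from $\mu$ to $S_i$, ignoring the numbers. Let $\tau_{i+1}$ be the least value of $\hat F$ among the resulting points. Let $U_i$ be the matrix of Lemma B.4 formed from the first $d+3$ of them. Stop after $L+1$ rounds, or if a descent fails or $U_i$ is singular. If level $\ell$ was not reached, return $\bot$.

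**Sound rungs.** For now, replace $\hat F$ by $F$ on $\mathcal C$. Put $\mathcal K^{(i)}=\mathcal K_{\tau_i+1}$ and $b_i=\mu(\mathcal K^{(i)})$. Then
$$\mathcal K_{\tau_i-1}\subseteq S_i\subseteq\mathcal K^{(i)}\subseteq S_i^+\subseteq\mathcal K_{\tau_i+3},$$
so $\mu(S_i)\ge b_i/H^2$ and $\mu(S_i^+)\le H^2b_i$. Call rung $i$ *sound* if $b_i/\Gamma\le b_{i+1}\le b_i/2$ and the covariance of $U_i^{-1}\xi$ under $\mu(\cdot\mid\mathcal K^{(i)})$ has eigenvalues in $[1/\Gamma,\Gamma]$.

Suppose the $n_0$ points were exact samples from $\mu(\cdot\mid S_i)$.

- Each lies in the sublevel set of mass $b_i/(2H^2)$ with probability at least $1/(2H^2)$. One such point forces $b_{i+1}\le b_i/2$.
- The event $b_{i+1}<b_i/\Gamma$ requires a point in the sublevel set of mass $b_i/\Gamma$. This has probability at most $n_0H^2/\Gamma$.
- Lemma B.4 gives the covariance condition.

So for suitable $n_0$ and $\Gamma$, the rung is sound except with probability $\delta/(10(L+1))$.

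**One step across a sound rung.** Let $\bar q=\mu(S_{i+1})/\mu(S_i)$ and $h=\mathbf 1_{S_{i+1}}-\bar q\,\mathbf 1_{S_i}$. This function is supported in $\mathcal K^{(i)}$, has mean zero, and is bounded by $1$.

Let $\mathsf P$ be the operator of walk $i$ on $L^2(S_i^+,\mu/b_i)$. Its spectrum lies in $[0,1]$, so $\mathsf P^lh$ has Dirichlet form at most $1/l$. Keeping only the moves inside $\mathcal K^{(i)}$ can only decrease this form, and it gives the form of the ball walk for $\mu(\cdot\mid\mathcal K^{(i)})$. Apply (5) with accuracy $\vartheta_0$ and the corresponding radius $\varrho$. Cauchy–Schwarz then gives
$$|\langle h,\mathsf P^lh\rangle|\le(T_0/l+8\vartheta_0)^{1/2}.$$
The sum of $h$ along a list is $Z-\bar qZ'$. Expand its square and use that $\Pi/b_i$ has mass at most $H^2$. For any $\vartheta\in(0,1)$, polynomial choices of $1/\vartheta_0$ and $T$ then ensure
$$\frac1{\mu(S_{i+1})}\int\frac{|Z-\bar qZ'|}{T}\,d\Pi\le\vartheta^2. \tag{7}$$

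The list has law $Z\,\Pi/(T\mu(S_{i+1}))$ when UP$_i$ starts from $\mu(\cdot\mid S_{i+1})$. It has law $\bar qZ'\,\Pi/(T\mu(S_{i+1}))$ when DOWN$_i$ starts from $\mu(\cdot\mid S_i)$. In each case, given the list, the starting point is uniform among the entries in the starting set. So (7) has two consequences.

- Each step carries its starting distribution to within total variation $\vartheta$ of the other one.
- In UP$_i$, we have $|1-\bar qZ'/Z|\le\vartheta$ except with probability $\vartheta$.

From either starting distribution, each queried point has density at most $H^2/b_{i+1}$ with respect to $\mu$. This is because both the walk and the unrestricted Metropolis step preserve $\mu$. So restoring the true oracle changes the step with probability at most $TH^2\mu(\mathcal C)/b_{i+1}$. For large $P$, this is at most $\vartheta$ whenever $b_{i+1}\ge P\mu(\mathcal C)$.

**The score.** Let $\mathcal K=\mathcal K_\tau$ have mass $a\ge\max\{2^{-L},P\mu(\mathcal C)\}$. While $\tau_i\ge\tau+1$, we have $b_i\ge a$. If also the earlier rungs are sound, then $i\le L$, and each descent to $S_i$ can be coupled with an exact sample outside $\mathcal C$, except with probability $O(L\vartheta)$.

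Take $\vartheta$ small. Then with probability $1-\delta/4$ there is $\ell\le L$ such that $\tau_\ell\ge\tau+1>\tau_{\ell+1}$ and rungs $0,\dots,\ell$ are sound. For this $\ell$ we have $\mathcal K\subseteq S_\ell$ and
$$\mu(S_\ell)\le\Gamma b_{\ell+1}\le\Gamma H^2a .$$

Ascend from $\mu(\cdot\mid S_\ell)$. The product of the ratios $Z/Z'$ is within a factor $2$ of $\mu(S_\ell)$, and no query meets $\mathcal C$, except with probability $O(L\vartheta)$. Starting from $\mu(\cdot\mid\mathcal K)$ multiplies this probability by at most $\Gamma H^2$, and we make the result at most $\delta/4$.

By Markov's inequality, all but a $\delta$ fraction of $\mathcal K$ succeed with probability at least $1/2$. With a further probability $1/(2L+2)$, the encoder picks this $\ell$ and an initial $m\ge1/2$. The code then lies in $[a/4,2\Gamma H^2a]$. Hence $\psi_a\ge1/P$ for large $P$. ∎

## D Missing proofs from Section 5

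*Proof of Lemma 5.2.* Let $W_1=M^{C_1}W$, and let $t_1>t$ satisfy $V(t_1)=W_1$. Then $t_1$ is regular for $W_1$. Let $Q_1$ be the parameter of Theorem 4.1 at $W_1$, and put $n_1=\lceil Q_1\log(100(d+1))\rceil$. Since $Q_1$ depends on $W_1$ only polynomially in $|\log W_1|$, a large constant $C_1$ ensures $M^{C_1}\ge100(d+1)n_1$.

Run that sampler in $d+1$ groups of $n_1$ runs. From each group keep the point with the least $\hat f$. With probability at least $0.98$, no output has $|\eta|>\sigma$ and every group meets $\Omega_{t_1}$. The kept points then lie in $\Omega_{t^\sharp}$, where $t^\sharp=t_1+2\sigma$ and $V(t^\sharp)\le e^\omega W_1$. They are independent and have densities at most $n_1/W_1$.

Map their simplex affinely onto a regular simplex circumscribed about $\mathcal B(0,1)$, returning $\bot$ if this is impossible. The image of $\Omega_{t^\sharp}$ contains $\mathcal B(0,1)$. Apply Lemma B.4 and Fact B.2 to the uniform distribution on $\Omega_{t^\sharp}$. They show that the image has diameter $M^{O(1)}$, except with probability $0.1$. ∎

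*Proof of Lemma 5.3.* **The decoder.** Let $E_1$ be the blurred coder. Then
$$E_2(\xi,m)=E_1(\xi,m/B)\cdot\Pr[\text{none of }B-1\text{ further encodings of }\xi\text{ is below }m/B].$$
So $E_2$ is decoded by decoding $m/B$ with $E_1$ and testing this event.

Let $D_\ell$ be the density obtained by decoding a uniform code from window $\ell$. This window has length $(1-1/B)B^{\ell+1}$. The pair $(\ell,i)$ contributes
$$\tfrac13(1-1/B)\cdot B^2D_\ell(\xi)\Pr[\xi\text{ has rank }i]$$
to the encoder's density on its interval. The expression after the dot is the density of the $i$th ranked entry among $B^2$ independent decodings.

A given code $m$ determines $i$ from $\ell$, and it can arise only from the three values of $\ell$ with $B^{\ell-1}<m\le B^{\ell+2}$. The decoder picks one of these uniformly and fails if $i>B^2$. Otherwise it makes $B^2$ decodings and returns the $i$th ranked entry with probability $1-1/B$.

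**Sorting.** Fix $\xi\in\mathcal K\setminus\mathcal C$, where $\mathcal K=\mathcal K_\tau$ has mass $a$. Suppose $m_1\in[\theta a/B,a]$ for some $\theta\le1$. Then $\theta a/B^2\le B^{\ell-1}\le a$.

Entries ranked before $\xi$ lie in $\mathcal K_{\tau+2}\cup\mathcal C$, which has mass at most $2H^2a$. Since $D_\ell\le2B^{-\ell-1}$, we get $\mathbb E[(i-1)B^{\ell-1}]\le4H^2a$. So with probability at least $1/6$ the output lies in $[\theta a/B^2,10H^2a]$. On this interval,
$$g_a\ge cH^{-3}B^{-1/4}\theta^{1/8}. \tag{8}$$

**Repetition.** Let $\Phi_\xi(m)=\int_0^mE_1(\xi,m')\,dm'$. Let $\theta(\xi)$ be the largest $\theta\le1$ with $\Phi_\xi(\theta a/B)\le1/(4B)$. Since $E_1$ is a coder, $\int\Phi_\xi(m)\,d\mu\le m$. Hence $\mu\{\theta<h\}\le4ha$ for $h\le1$, and so
$$\frac1a\int_{\mathcal K}\theta^{-1/8}\,d\mu\le2 .$$
There are two cases.

- Suppose $\Phi_\xi(a/B)\le1/(2B)$. With probability at least $1/2$, no trial falls below $a/B$. By (2), each trial falls in $[a/2,a]$ with probability at least $c\psi_a(\xi)$. So $m_1\in[a/B,a]$ with probability at least $c\min\{1,B\psi_a(\xi)\}$.
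- Otherwise, each trial falls below $\theta(\xi)a/B$ with probability $1/(4B)$, and in $[\theta(\xi)a/B,a/B]$ with probability at least $1/(4B)$. So $m_1\in[\theta(\xi)a/B,a]$ with probability at least $1/8$.

In both cases (8) shows that the new score satisfies $\psi'_a\ge\kappa\min\{B\psi_a,\theta^{1/8}\}$, where $\kappa=cH^{-3}B^{-1/4}$. Therefore
$$\frac z{z+\psi_a'}\le\frac z{z+\kappa B\psi_a}+\frac z{\kappa\theta^{1/8}} .$$
Integrating over $\mathcal K\setminus\mathcal C$ and dividing by $a$ gives at most $r+(A'/B+2)z/\kappa$. ∎

*Proof of Lemma 5.4.* Write $\rho=\rho_{k+1}$, $\nu_Y=\mu^{k+1}_Y(\cdot\mid\mathcal K')$ and $G(Y)=\sqrt{2\log(1/\nu_Y(S))}$. Differentiation gives
$$\nabla_Y\log\nu_Y(S)=b/\rho^2,\qquad b=\mathbb E_{\nu_Y}[u\mid S]-\mathbb E_{\nu_Y}[u].$$
Fact B.3 applies to the $u$-marginal of $\nu_Y$. With Jensen's inequality it gives $\nu_Y(S)e^{w\cdot b}\le e^{\rho^2\|w\|^2/2}$. Taking $w=b/\rho^2$ yields $\|b\|\le\rho G$. Hence $G$ is $(1/\rho)$-Lipschitz.

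Given $\xi\in\mathcal K'$, the density of $Y$ is proportional to the Gaussian in (4) times the log-concave function $\mu^{k+1}_Y(\mathcal K')$. Under this law $\mathbb E\nu_Y(S)\le\kappa$. So $G\ge G_0=\sqrt{2\log(1/2\kappa)}$ with probability at least $1/2$.

Since $\kappa\le10^{-9}$, the event $\nu_Y(S)>0.01$ forces $G\le G_0/2$. By Fact B.3, this has probability at most $e^{-20(G_0/2)^2}=(2\kappa)^{10}$. ∎

*Proof of Lemma 5.5.* For integers $0\le i,l<\Lambda$, define the cell
$$R_{il}=\{\xi:\lfloor\Lambda(s-1)\rfloor=i,\ \lfloor\zeta\rfloor=l\}.$$
Use the uniform mixture of the elementary coders of the cells with $i,l<\Lambda/2$.

Let $\mu=\mu_y^n$ and $a=\mu(\mathcal K)\ge v(\mu)$. Discard the points with $s\ge3/2$, $\zeta\ge\Lambda/2$ or $\|u-y\|>1/\Lambda$. They have mass at most $3e^{-\Lambda/2}\le\delta^2a/2$. Also discard the remaining cells of mass below $\delta^2a/\Lambda^2$, whose total mass is at most $\delta^2a/4$.

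Let $\xi\in\mathcal K\cap R_{il}$ be a point that remains, and put $\mathcal K'=\mathcal K\cup\mathcal K^\sharp$. Over all $s>0$, the inequality (6) for $\mathcal K'$ defines a convex cone that is closed under increasing $\zeta$. By Lemma 5.2, this cone contains $(w,1,0)$ whenever $\|w\|\le1$. So $\mathcal K'$ contains every $(u',s',\zeta')$ with $s+\|u'-u\|\le s'\le2$ and $\zeta'\ge\zeta$.

In particular, $\mathcal K'$ contains the part of $R_{i+3,l+1}$ with $\|u'-y\|\le1/\Lambda$. This part has mass at least $e^{-4}\mu(R_{il})/2$. Therefore
$$\delta^2a/\Lambda^2\le\mu(R_{il})\le C\mu(\mathcal K')\le C\rho_0a .$$
With probability at least $2/\Lambda^2$, the code of $\xi$ lies in $[\mu(R_{il})/2,\mu(R_{il})]$. So $\psi_a(\xi)\ge M^{-O(1)}$. ∎

*Proof of Lemma 5.6.* Write $\mu=\mu^k_y$ and $\mu_Y=\mu^{k+1}_Y$. Let $E_1,E_2,E_3$ be the coders in steps 3, 4 and 5, with scores $\psi^1,\psi^2,\psi^3$. The first two depend on $Y$.

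**The decoder.** Step 1 is the elementary coder of the whole space. Started from $\xi\sim\mu$, steps 2–5 have joint measure
$$\mathcal N(dY)\,\mu_Y(d\xi)\,E_1(\xi,m)\,q(m,m')\,E_2(\xi',m')\,\mu_Y(d\xi')\,E_3(\xi',m'')\,dm\,dm'\,dm'',$$
where $\mathcal N$ is the Gaussian in (4). Reading this from the right gives the decoder. It decodes $m''$ with $E_3$, draws $Y$ given $\xi'$, encodes $\xi'$ with $E_2$, blurs, and decodes with $E_1$.

**Choosing a height.** Fix $\mathcal K$, and put $a=\mu(\mathcal K)$, $a_Y=\mu_Y(\mathcal K)$, $v=v(\mu)$ and $v_Y=v(\mu_Y)$. We may assume $2^jv\le a$. Let $\Pr_{\mathcal K}$ and $\mathbb E_{\mathcal K}$ refer to the law $(a_Y/a)\,\mathcal N(dY)$ of $Y$ given $\xi\in\mathcal K$. By (4),
$$\mathbb E_{\mathcal K}[v_Y/a_Y]=v/a. \tag{9}$$

Let $i_1$ be the first integer $i\ge34$ with $2^ia\ge1$ or $2^{-i}<\delta$. For $34\le i<i_1$, let $\mathcal K_{(i)}$ be the sublevel set of $\mu$-mass $2^ia$, and define
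$$S_{(i)}=\mathcal K_{(i)}\cap\big(\mathcal K\cup\mathcal C\cup\{\psi^3_{2^ia}\le2^{-i}/A\}\big).$$
We have $r^{k,j+1}_y(\mathcal K_{(i)})\le2\cdot2^{-i}+\delta\le3\cdot2^{-i}$. So $\mathbf I(k,j+1)$ and (3) give $\mu(S_{(i)}\mid\mathcal K_{(i)})\le10\cdot2^{-i}$.

Let the *height* $I(Y)$ be the first $i\in[34,i_1)$ with $\mu_Y(S_{(i)}\mid\mathcal K_{(i)})\le0.01$, or $i_1$ if there is none. Conditioning on $\mathcal K$ instead of $\mathcal K_{(i)}$ multiplies probabilities by at most $2^i$. By Lemma 5.4, the test at $i$ therefore fails with probability at most $2^i(20\cdot2^{-i})^{10}$. Hence
$$\Pr\nolimits_{\mathcal K}[I=i]\le C2^{-9i}\qquad(34\le i\le i_1). \tag{10}$$

Call $Y$ *heavy* if $2^jv_Y>a_Y$. Call it *lost* if $I=i_1$ and $2^{-i_1}<\delta$. By (10), $\Pr_{\mathcal K}[\text{lost}]\le C\delta^9\le\delta^2$, since $L$ is large. Call all other $Y$ *usable*.

**The score through a usable $Y$.** Suppose first that $I(Y)=i<i_1$, and let $b=\mu_Y(\mathcal K_{(i)})$. Since $\mathcal K\subseteq S_{(i)}$, we have $b\ge100a_Y\ge100\cdot2^jv_Y$. Thus $r^{k+1,j+1}_Y(\mathcal K_{(i)})\le0.02+\delta$.

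By $\mathbf I(k+1,j+1)$ and (3), the points $\xi'\in\mathcal K_{(i)}\setminus S_{(i)}$ with $\psi^2_b(\xi')>1/(100A)$ have $\mu_Y$-mass at least $b/2$. By (2), each of them satisfies
$$\psi^3_a(\xi')\ge2^{-9i/8}\psi^3_{2^ia}(\xi')\ge2^{-3i}/A .$$
Also by (2), steps 3 and 4 take $\xi$ to $\xi'$ with $\mu_Y$-density at least $c\,\psi^1_b(\xi)\psi^2_b(\xi')/b$, and $\psi^1_b\ge(a_Y/b)^{1/8}\psi^1_{a_Y}$. So, given $Y$, steps 3–5 earn an expected value of $g_a$ of at least $2w(Y)\psi^1_{a_Y}(\xi)$, where
$$w(Y)=cA^{-2}\,2^{-3i}(a_Y/b)^{1/8}.$$

Suppose instead that $I(Y)=i_1$. Since $Y$ is not lost, $a\ge2^{-i_1}$, and we put $w(Y)=2^{-i_1}/4$. Step 1 alone contributes at least $a/4\ge w(Y)$ to the score.

Put $w=0$ when $Y$ is not usable. The score $\psi_a$ of DETOUR then satisfies
$$\psi_a(\xi)\ge\mathbb E\big[w(Y)\,\psi^1_{a_Y}(\xi)\mid\xi\big]. \tag{11}$$
We have $\mathbb E_{\mathcal K}[\mu_Y(\mathcal K_{(i)})/a_Y]=2^i$. So Hölder's inequality and (10) give
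$$\mathbb E_{\mathcal K}\big[w^{-1};\ \text{usable}\big]\le CA^2\sum_i2^{3i}\,2^{i/8}\,2^{-63i/8}\le CA^2. \tag{12}$$

**Averaging.** The function $\psi\mapsto z/(z+\psi)$ is convex and decreasing. By (11) and Jensen's inequality,
$$\frac1a\int_{\mathcal K\setminus\mathcal C}\frac{z\,d\mu}{z+\psi_a}\le\mathbb E_{\mathcal K}\left[\frac1{a_Y}\int_{\mathcal K\setminus\mathcal C}\frac{z\,d\mu_Y}{z+w\,\psi^1_{a_Y}}\right].$$
We bound the bracket in each case.

- For usable $Y$, $\mathbf I(k+1,j)$ with $z/w$ in place of $z$ bounds it by $2^jv_Y/a_Y+(n-k)\delta^2+Az/w$.
- For heavy $Y$, it is at most $1\le2^jv_Y/a_Y$.
- For lost $Y$, it is at most $1$, and these $Y$ have probability at most $\delta^2$.

By (9) and (12), the expectation is at most
$$\frac{2^jv}{a}+(n-k+1)\delta^2+CA^3z=r^{k,j}_y(\mathcal K)+CA^3z .\qquad∎$$
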